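# Non-Hermitean De-Localization in Higher Dimensions: Exact and Displaced Spectral Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Hatano–Nelson chain with Cauchy site energies of width $\gamma$, Brézin and Zee found that disorder moves the complex spectrum rigidly toward the real axis by a distance $\gamma$. We examine this rule on the $d$-dimensional torus. At each non-real point where the clean outer edge is curved, we prove that the rule locates the edge exactly if $d\ge4$ and $\gamma$ is small enough. For $d=2$ and $d=3$ its error at such points is at most $C\gamma^2$ and $e^{-c/\gamma}$. For a field along a lattice axis and even side length, we prove that the true edge lies strictly beyond the predicted non-real edge, however weak the disorder. This holds along the whole edge for $d=2,3$, and inside its flat part for every $d\ge2$.

## 1 Introduction

The Hamiltonian introduced by Hatano and Nelson [1] to describe pinned flux lines is well understood on a ring, and much less so in higher dimensions. On the torus $(\mathbb Z/L\mathbb Z)^d$, with $N=L^d$ sites and unit hopping strength, it reads

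$$H=H_0+W,\qquad H_0(r,r\pm e_j)=\tfrac12e^{\pm h_j},\qquad W(r,r')=w_r\delta_{rr'} .\tag{1}$$

The field $h\in\mathbb R^d$ is non-zero. We take the $w_r$ independent with the Cauchy density $\gamma/\pi(w^2+\gamma^2)$, and write $\langle\cdot\rangle$ for the average.

Without impurities the eigenvalues are

$$\varepsilon_h(k)=\sum_{j=1}^d\cos(k_j-ih_j).$$

The convex hull $K$ of the range of $\varepsilon_h$ is the sum of $d$ filled ellipses with semi-axes $\cosh h_j$ and $\sinh|h_j|$. Its boundary lies in that range. Let $Y_0(x)$ be the height of $K$ above the real point $x$. If exactly $d_0\ge1$ components of $h$ vanish, the top of $K$ is flat over $|x|\le d_0$. We call these $x$ *flat*, and all other $x$ with $Y_0(x)>0$ *curved*. For the usual field $(h,0,\dots,0)$ with $h>0$, there is a flat top at height $\sinh h$ over $|x|\le d-1$, and an elliptic cap on either side.

The main exact result of Brézin and Zee [2], hereafter BZ, expresses the density of eigenvalues through the clean density $\rho_0$:

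$$\rho(x,y)=\rho_0(x,y+\gamma),\qquad y>0 .\tag{2}$$

It places the upper edge at $Y_0(x)-\gamma$. For an axial field it makes the non-real density disappear at $\gamma_c=\sinh h$.

On the ring, (2) follows from the theory of Goldsheid and Khoruzhenko [3]; see also [4]. Zee [5] asserted it in every dimension. Mudry, Brouwer, Halperin, Gurarie and Zee [6] then observed that its derivation applies only above the strip containing the clean spectrum. They argued on physical grounds that (2) is wrong for $d>1$, and left that case open. Goldsheid and Sodin [7] proved that eigenvalues stay real in the localized regime, in higher dimensions under an assumed decay of the Green's function. I know of no earlier exact determination of a non-real edge of (1) for $d\ge2$.

Call any vague limit point, as $L\to\infty$, of the mean eigenvalue distribution a *limiting density* $\rho$. Its edge is

$$Y(x)=\sup\{y>0:\ x+iy\in\operatorname{supp}\rho\},\qquad \sup\emptyset=0 .$$

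Both theorems below hold for every limiting density.

**Theorem 1.** *Let $d\ge2$ and let $x$ be curved. There are $\gamma_0,C,c>0$, depending on $d,h,x$, such that for $0<\gamma<\gamma_0$*

$$0\ \le\ Y(x)-\big(Y_0(x)-\gamma\big)\ \le\ \begin{cases}C\gamma^2,&d=2,\\ e^{-c/\gamma},&d=3,\\ 0,&d\ge4 .\end{cases}\tag{3}$$

*Every point $x+iy$ above this upper bound on $Y(x)$ has a neighbourhood that contains no eigenvalue with probability $1-O(e^{-c'L})$, for some $c'>0$.*

*If $d\ge4$, no $h_j$ vanishes and $\gamma\le1$, then $Y(x)=Y_0(x)-\gamma$ for all $x$ with $Y_0(x)\ge C(d,h)\,\gamma^{1/(2d+5)}$.*

**Theorem 2.** *Let the field be $(h,0,\dots,0)$ with $h>0$, and let $L$ run through even values. Suppose that either $d\in\{2,3\}$ and $Y_0(x)>0$, or $d\ge2$ and $|x|<d-1$. For every $\gamma_1\in(0,Y_0(x))$ there is $\eta>0$ such that*

$$Y(x)\ge Y_0(x)-\gamma+\eta\qquad\text{whenever}\quad\gamma_1\le\gamma<Y_0(x)+\eta .\tag{4}$$

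In the axial model, then, the caps of the BZ edge are exact at weak disorder if and only if $d\ge4$. Taking $x=0$ shows that (2) is false for every $d\ge2$ and every $\gamma<\sinh h$. It also shows that a positive fraction of the eigenvalues remains non-real for $\gamma$ somewhat larger than $\sinh h$.

The dividing dimension is that of directed polymers, whose relevance to this model was noticed by Nelson and Shnerb [8]. Theorem 1 adapts the second-moment and martingale methods of [9]. For positive weights, the corresponding equality of Lyapunov exponents in $d\ge4$ is proved in [10], and its failure in low dimension in [11]. Here the amplitudes are complex and may cancel. Moreover, the typical amplitude exceeds the averaged one, as it can for complex weights on trees [12]. Theorem 2 therefore needs a different argument. It searches for rare favourable regions, an idea used for positive weights by Junk [13], and links them by resonant impurities.

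## 2 Multiple Scattering and the Cauchy Average

Write $z=x+iy$ with $y>0$, and put

$$\zeta=z+i\gamma,\qquad V=W+i\gamma,$$

so that $z-H=\zeta-H_0-V$. We call a complex potential *admissible* if $\operatorname{Im}V_r\le\gamma$ at every site. The value $V_r=0$ will be called *clean*. Distances are measured in the maximum norm, and momentum integrals are normalized.

Let $\Delta$ be the hopping operator at $h=0$, on a subset of $\mathbb Z^d$ or of a cylinder. For admissible $V$ put $G_V=(\zeta-\Delta-V)^{-1}$. The imaginary part of $\zeta-\Delta-V$ is at least $y$. Conjugation by a slowly varying exponential weight, as in Combes and Thomas [14], gives for bounded $z$

$$\|G_V\|\le 1/y,\qquad |G_V(r,r')|\le (2/y)\,e^{-cy|r-r'|}.\tag{5}$$

This implies *locality*. If two such systems agree in a cube, their Green's functions in its middle half differ by an amount exponentially small in its side. To see this, compare each with the isolated cube by the resolvent identity.

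At a clean site $s$, the Schur complement formula shows that $\sigma=G_V(s,s)$ satisfies

$$\operatorname{Im}\sigma^{-1}\ge y+\gamma,\qquad |\sigma^{-1}|\le|\zeta|+d/y .\tag{6}$$

We also have $G_V=G_0+G_0TG_0$, where

$$T=V+VG_VV=(\zeta-\Delta)(G_V-G_0)(\zeta-\Delta).\tag{7}$$

Thus $T$ lives on the support of $V$, and its norm is bounded independently of $V$.

The field is restored by setting

$$\Gamma_V(r,r')=e^{h\cdot(r'-r)}G_V(r,r'),\qquad g(r)=\Gamma_0(0,r)\quad\text{on }\mathbb Z^d .$$

For $\zeta\notin K$, a shift of contour shows that $g$ is the Fourier transform of $1/(\zeta-\varepsilon_h)$. Hence

$$\|g\|_2^2=I(\zeta):=\int\frac{dk}{|\zeta-\varepsilon_h(k)|^2}.$$

We turn to the average. The variable $b=(w+i\gamma)/(w-i\gamma)$ is uniform on the unit circle, and

$$V=-2i\gamma\,b/(1-b).\tag{8}$$

Every $|b|<1$ gives an admissible $V$. For an affine function $D$, Jensen's formula yields

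$$\langle\log|D(V)|\rangle=\log\max\{|D(0)|,|D(2i\gamma)|\}.$$

This maximum is at least $\gamma|D'|$, and at least $|D(V^*)|/(1+|V^*|/\gamma)$ for any complex $V^*$. A determinant is affine in each diagonal entry. So for any matrix $A$ and any complex diagonal matrix $V^*$,

$$\langle\log|\det(A-V)|\rangle\ \ge\ \log|\det(A-V^*)|-\sum_s\log(1+|V_s^*|/\gamma).\tag{9}$$

We may also delete a site, that is, its row and column, by adding $\log\gamma$ to the right side. If the determinant has no admissible zero, (9) is an equality for $V^*=0$. This last case is Lloyd's identity [15].

Now define

$$u_L(z)=N^{-1}\langle\log|\det(z-H)|\rangle,\qquad \Phi_h(\zeta)=\int\log|\zeta-\varepsilon_h(k)|\,dk .$$

The function $u_L$ is subharmonic, and its Laplacian is $2\pi$ times the mean eigenvalue distribution. By Hadamard's inequality, the $u_L$ are locally uniformly bounded above. A shift of contour gives $\Phi_h=\Phi_0$ outside $K$. For $y>\sum_j\sinh|h_j|$, the imaginary part of $z-H_0$ is positive. Lloyd's identity then gives $u_L(z)\to\Phi_0(\zeta)$.

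Given a limiting density $\rho$, compactness of subharmonic functions [16] provides a further subsequence on which $u_L\to u$ in $L^1_{\rm loc}$. Here $u$ is subharmonic with Laplacian $2\pi\rho$, and $\limsup u_L\le u$ at every point. By (9), $u(z)\ge\Phi_h(\zeta)$.

If $y>Y(x)$, then $u$ is harmonic near the closed vertical ray above $z$. By harmonic continuation down this ray, $u=\Phi_0(\,\cdot+i\gamma)$ near $z$. Consequently

$$\liminf_L u_L(x+iy)>\Phi_0(x+iy+i\gamma)\quad\Longrightarrow\quad Y(x)\ge y .\tag{10}$$

The same observation proves that, for every $\gamma$,

$$Y(x)\ge Y_0(x)-\gamma .\tag{11}$$

Indeed, if (11) failed, $\Phi_h-\Phi_0$ would be subharmonic and non-positive on a disc about $x+iY_0(x)$. It vanishes at the points of this disc outside $K$, so by the maximum principle it would vanish on the whole disc. The clean density would then give the disc no mass, although its centre lies in the range of $\varepsilon_h$.

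## 3 Bounds on the Edge

In this section we prove Theorem 1. Fix $B$, and let $|z|<B$, $\gamma\le1$ and $\zeta\notin K$. We first show that there is $C_*=C_*(d,h,B)$ such that the condition

$$C_*\,\gamma\,I(\zeta)<y^{2d+5}\tag{12}$$

excludes eigenvalues near $z$ with probability $1-O(e^{-c'L})$.

Put Cauchy impurities on a finite set in $\mathbb Z^d$ and leave the other sites clean. List the impurities as $s_1,\dots,s_m$ in order of increasing $h\cdot s$. Let $\Gamma_k$ be the Green's function with the first $k$ of them present. Summing repeated scattering at $s_k$, as in BZ, gives

$$\Gamma_k(0,\cdot)=\Gamma_{k-1}(0,\cdot)+v_k\,\Gamma_{k-1}(0,s_k)\,\Gamma_{k-1}(s_k,\cdot),\tag{13}$$

$$v_k=\frac{V_{s_k}}{1-V_{s_k}\sigma}=\frac{-2i\gamma b}{1-(1-2i\gamma\sigma)b},\qquad \sigma=\Gamma_{k-1}(s_k,s_k).$$

By (6), $|1-2i\gamma\sigma|^2\le1-4\gamma y|\sigma|^2$. Expanding in $b$ and averaging over this one site, we find

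$$\langle v_k\rangle=0,\qquad \langle|v_k|^2\rangle\le\frac{\gamma}{y|\sigma|^2}\le C\gamma y^{-3}.\tag{14}$$

So (13) defines a martingale.

The ordering gives a deterministic bound on the outgoing wave $\psi=\Gamma_{k-1}(s_k,\cdot)$. The resolvent identity reads $\psi=f*g$, with

$$f=\delta_{s_k}+\psi V=\psi(\zeta-H_0),$$

where $V$ contains the first $k-1$ impurities. The first expression shows that $f$ is supported in the half-space $h\cdot(r-s_k)\le0$. On this half-space and its neighbouring sites, the factor $e^{h\cdot(r-s_k)}$ is bounded. The second expression and (5) therefore give $\|f\|_1\le Cy^{-d-1}$. Hence

$$\|\psi\|_2^2\le Cy^{-2d-2}I(\zeta).\tag{15}$$

Let $F=\langle\|\Gamma_m(0,\cdot)\|_2^2\rangle$, which is finite by (7). Martingale increments are orthogonal, and $\langle|\Gamma_{k-1}(0,s_k)|^2\rangle\le\langle|\Gamma_m(0,s_k)|^2\rangle$. Thus (13)–(15) give

$$F\le I+C\gamma y^{-2d-5}I\sum_k\langle|\Gamma_m(0,s_k)|^2\rangle\le I+C\gamma y^{-2d-5}I\,F .$$

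Take $C_*=4C$. Then (12) implies $F\le2I$, whatever the finite set of impurities. This remains true after small changes of $z$ and $h$. Replacing $h$ by $h\pm c'e_j$, we obtain

$$\langle|\Gamma_V(0,r)|^2\rangle\le C'e^{-2c'|r|},\tag{16}$$

uniformly in the finite set and for energies in a small disc about $z$.

Return to the torus. For each site $r$, copy into $\mathbb Z^d$ the impurities in the cube of radius $\lfloor L/4\rfloor$ about $r$, and leave the exterior clean. Let row $r$ of a matrix $\mathcal R$ be the resulting $\Gamma_V(r,\cdot)$, restricted to that cube. Then

$$\mathcal R\,(z-H)=1+\mathcal E .$$

Row $r$ of $\mathcal E$ involves only hopping amplitudes and values of $\Gamma_V(r,\cdot)$ at distance at least $\lfloor L/4\rfloor$. By (16), $\langle\|\mathcal E\|_{\rm HS}^2\rangle$ is exponentially small in $L$. Since $\mathcal E$ is analytic in $z$, the mean value inequality gives the same bound for the supremum over a smaller disc. By Markov's inequality, $z-H$ is invertible throughout that disc with probability $1-O(e^{-c''L})$, as claimed.

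It remains to estimate $I$. Let $\varepsilon_h(k^0)$ be the point of $K$ nearest to $\zeta$, at distance $\delta$, with outer normal $e^{i\varphi}$. With $\theta=k-k^0$,

$$e^{-i\varphi}(\zeta-\varepsilon_h(k))=\delta+\sum_j\alpha_j(1-\cos\theta_j)+i\sum_j\big[\alpha_j'(1-\cos\theta_j)+\nu_j\sin\theta_j\big].$$

The coefficients are real and bounded, and

$$\alpha_j^2=\sinh^2h_j+\cos^2\varphi,\qquad |\nu_j|=|\sinh h_j|\cosh h_j/\alpha_j\ge|\sinh h_j| .$$

If all $\alpha_j$ are bounded below, it follows that $|\zeta-\varepsilon_h|\ge c(\delta+|\theta|^2+|\nu\cdot\theta|)$. Integrating first along $\nu$ gives

$$I(\zeta)\le C\int_{|\theta'|\le C}\frac{d^{d-1}\theta'}{\delta+|\theta'|^2}\le\begin{cases}C\delta^{-1/2},&d=2,\\ C\log(2+1/\delta),&d=3,\\ C,&d\ge4 .\end{cases}\tag{17}$$

There are no eigenvalues with $y>\sum_j\sinh|h_j|$, so only a bounded region matters. Above a curved $x$ in this region, the $\alpha_j$ are bounded below and $\delta\ge c\,(y+\gamma-Y_0(x))$. For small $\gamma$ we also have $y\ge Y_0(x)/2$ above the BZ edge. Therefore (12) holds above the upper bound in (3). The lower bound in (3) is (11).

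If no $h_j$ vanishes, (17) is uniform in $\varphi$. For $d\ge4$, condition (12) then follows from $y>C\gamma^{1/(2d+5)}$. This proves the last assertion of Theorem 1.

## 4 Rare Regions and Amplification

From now on we assume the hypotheses of Theorem 2. Fix $\gamma<Y_0(x)$ and put $\zeta=x+iY_0(x)$, so that $z$ lies on the BZ edge. Constants may depend on $d,h,x,\gamma$. We write sites as $(n,a)$ with $a\in\mathbb Z^{d-1}$, and call a set of constant $n$ a *layer*.

Let $E(k)=\sum_{j\ge2}\cos k_j$, and define $\lambda(k)$ by $\frac12(\lambda+\lambda^{-1})=\zeta-E(k)$ and $|\lambda|<1$. Then

$$g(n,a)=e^{hn}\int e^{-ik\cdot a}\,\frac{2\lambda^{|n|+1}}{1-\lambda^2}\,dk .\tag{18}$$

Because $\zeta\in\partial K$, the function $\mu=e^h|\lambda|$ has maximum exactly $1$. Hence

$$g(n,a)=g(n,-a),\qquad |g(n,a)|\le C\ \ (n\ge0),\qquad |g(n,a)|\le Ce^{-2h|n|}\ \ (n<0).\tag{19}$$

Set $S_n=\{a:|g(n,a)|\ge n^{-d}\}$. We claim that, for some $\kappa\in(0,1)$ and all large $n$,

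$$S_n\subset\{|a|\le Cn\},\qquad \sum_{a\in S_n}|g(n,a)|^2\ge c/n,\qquad |S_n|\ge n^\kappa .\tag{20}$$

The first statement follows from (5). For the second, Parseval's identity gives

$$m_n:=\sum_a|g(n,a)|^2\ge c\int\mu^{2n}dk .$$

Near a maximum $k^*$ we have $\log\mu\ge-C|k-k^*|^2$. So $m_n\ge cn^{-(d-1)/2}$, which is at least $c/n$ for $d\le3$. If instead $|x|<d-1$, then $\log\mu\ge-C(E(k)-x)^2$, and $x$ is interior to the range of $E$. In that case $m_n\ge cn^{-1/2}$ in every dimension. By (5), the sites outside $S_n$ contribute $O(n^{-d-1})$. Thus $S_n$ carries at least half of $m_n$.

For the third statement, $1-\mu$ is real analytic and not identically zero. The set $\mathcal U=\{\mu\ge1-n^{-1/2}\}$ therefore has measure at most $Cn^{-2\kappa}$ for some $\kappa\in(0,1)$. Cauchy–Schwarz in (18) gives

$$|g(n,a)|^2\le2|\mathcal U|\,m_n+Ce^{-2\sqrt n}.$$

Summing over $S_n$ completes the proof of (20).

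We shall also use the half-space amplitude $g^+(n,a)$, obtained by omitting the denominator in (18). The same proof shows that $S_n^+=\{a:|g^+(n,a)|\ge n^{-d}\}$ is non-empty for large $n$.

Fix $p=\kappa/(12d)$. Let $q$ be a large integer and put $\tau=q^3$. We now construct a *block*: a box $\mathcal B$ with sides $O(\tau)$, together with an entrance $r_-$ and an exit $r_+$. These lie $\tau^2$ layers before and after the box, and within distance $C\tau^2$ of it. They satisfy $r_+-r_-=(\ell,0)$ with $\ell$ even and $\ell\le3\tau^2$. With Cauchy impurities in $\mathcal B$ only, the amplitude $X=\Gamma_V(r_-,r_+)$ will satisfy

$$\operatorname{Prob}\{|X|\ge R\}\ge R^{-p}\qquad\text{for some } R\in[e^{q/2},e^{C\tau}].\tag{21}$$

Allow all steps $(n,a)$ with $q\le n\le q^2$ and $a\in S_n$, and give each the weight $|g(n,a)|^2$. By (20), their total weight is at least $c\log q$. Paths of $q$ steps from the origin have at most $(C\tau)^d$ endpoints. So some endpoint $(n_*,a_*)$ receives weight at least $(c\log q)^q(C\tau)^{-d}$.

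Continue from there with $q$ steps reflected in the transverse directions. We obtain paths $s_0=0,s_1,\dots,s_{2q}=(2n_*,0)$ of total weight at least

$$(c\log q)^{2q}(C\tau)^{-2d}.\tag{22}$$

Let $\mathcal B$ be a box between layers $0$ and $2n_*\le2\tau$ that contains them all. Choose $a^0\in S_{\tau^2}$, and put $r_-=(-\tau^2,-a^0)$ and $r_+=(2n_*+\tau^2,-a^0)$. Every step of $r_-,s_0,\dots,s_{2q},r_+$ then has $|g|\ge q^{-6d}$.

By (7) and (19), $|X|\le e^{C\tau}$ for all admissible potentials in $\mathcal B$. Thus $X$ is a bounded analytic function of the variables $b_s$ on the polydisc. Write $\widehat X(S)$ for its Taylor coefficient of $\prod_{s\in S}b_s$. An inequality of Bondarenko, Heap and Seip [17, Theorem 2] states that, for $0<p\le2$,

$$\sum_S(p/2)^{|S|}\,|\widehat X(S)|^2\le\langle|X|^p\rangle^{2/p}.\tag{23}$$

It is proved there for polynomials, in the equivalent language of Dirichlet polynomials. It extends to bounded analytic functions by dilation and Taylor approximation.

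Let $S=\{s_0,\dots,s_{2q}\}$ be one of our paths. By (8) and the Born series, $\widehat X(S)$ is $(-2i\gamma)^{2q+1}$ times a sum over the orderings of $S$. Each term is the product of the amplitudes $g$ from $r_-$ through $S$ to $r_+$.

The natural ordering dominates this sum. Number the points in their natural order, and suppose another ordering moves backward by a total of $\beta\ge1$ places. It has at most $\beta$ backward steps. The number of steps equals the net displacement, so it has at most $2\beta$ forward steps longer than one place. These at most $3\beta$ irregular steps determine the ordering, and its other factors also occur in the natural product. By (19), all other orderings together contribute, relative to the natural one, at most

$$\sum_{\beta\ge1}(Cq^{6d+2})^{3\beta}e^{-2hq\beta}<\tfrac12 .$$

Different paths give different sets $S$. Combining (22) and (23), we get for large $q$

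$$\langle|X|^p\rangle^{2/p}\ge q^{-C}(2p\gamma^2)^{2q+1}(c\log q)^{2q}\ge e^{2q}.$$

If (21) failed, integration of the tail would give

$$\langle|X|^p\rangle\le e^{pq/2}+pC\tau<e^{pq},$$

a contradiction. This proves (21).

## 5 Chains of Resonant Impurities

We now turn the rare amplification (21) into a gain of order $N$ in the logarithm of the determinant. Put

$$n=\lceil R^{1/(4d)}\rceil,\qquad M=\lceil R^{2p}\rceil .$$

Then $n$ exceeds every fixed power of $\tau$ for large $q$, while $n\le e^{C\tau}$. Since $|S_n|\ge R^{3p}$, we can choose $a_0,\dots,a_M\in S_n$ at mutual distances at least $\tau^4$.

Next we raise $\zeta$ by a small amount $i\eta$, keeping these choices fixed. The inequality $\mu\le1$ persists. By (5) and the resolvent identity, $X$ changes by at most $C_q\eta$, uniformly in the potential. The same is true of $g$ and $g^+$ across at most $3n$ layers. Fix $\eta>0$ so that these changes are below $(3n)^{-d}/10$. From here on $\zeta=x+i(Y_0(x)+\eta)$.

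Constants without a subscript are independent of $q$. After $q$ and $\eta$ we shall choose a spacing $Q$, and finally let $L\to\infty$.

**The chains.** A *stage* starting at a site $s$ has $M+1$ lanes. Lane $j$ is a translate of the block with entrance $s+(n,a_j)$ and exit $s+(n+\ell,a_j)$. The stage ends at $s+(2n+\ell,0)$, where the next one starts. Lane $0$ is kept as a spare.

Since $L$ and $\ell$ are even, we can write

$$L-2=2n'+J(2n+\ell),\qquad n\le n'\le3n .$$

Choose $a'\in S^+_{n'}$. In layer $0$ choose a grid $\mathcal H$ of at least $c(L/Q)^{d-1}$ sites at mutual distances at least $Q$. We call them *holes*. For $o\in\mathcal H$ put $o^\pm=o\pm e_1$. Place $J$ consecutive stages starting at $o^++(n',a')$. The last one ends at $o^--(n',-a')$.

Reveal the impurities in lanes $1,\dots,M$ of every stage. Call a lane *good* if its block, placed alone in $\mathbb Z^d$, has $|X|\ge R$ at $\eta=0$. Select a good lane in each stage. By (21), none is available with probability at most $\exp(-R^p)$. In that case select the spare lane, and assign to it a fixed good configuration by means of (9).

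The endpoints of the stages, and the entrances and exits of the selected lanes, will be called *pins*. Each hole now has a chain

$$o^+=s_0,\ s_1,\dots,s_{m-1},\ s_m=o^-,\qquad m=3J+2,$$

whose interior points are pins. We call $j$ the *level* of $s_j$.

Let $A$ be $\zeta-H_0-V$ restricted to layers $1,\dots,L-1$. Here $V$ consists of the revealed and assigned blocks, and all other sites are clean. On these layers the field can be gauged away. So $\Gamma=A^{-1}$ is of the form studied in Section 2.

**Propagation along a chain.** Let $\Gamma^0$ be the same inverse without blocks. In transverse momentum, its kernel from layer $l$ to layer $l'\ge l$ is

$$e^{h(l'-l)}\,\frac{2\lambda^{l'-l+1}}{1-\lambda^2}\cdot\frac{(1-\lambda^{2l})(1-\lambda^{2(L-l')})}{1-\lambda^{2L}}.\tag{24}$$

Its norm is bounded by $C$. In the reverse direction it is bounded by $Ce^{-2h(l'-l)}$.

List in order the layers that contain chain points and the slabs that contain blocks, and call them *stations*. Each has at most $2\tau+1$ layers, and consecutive stations are at least $\tau^2$ layers apart. Expand $\Gamma$ in the $T$-matrices of the individual slabs:

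$$\Gamma=\Gamma^0+\sum_{k\ge1}\ \sum_{i_1\ne i_2,\ \dots,\ i_{k-1}\ne i_k}\Gamma^0T_{i_1}\Gamma^0\cdots T_{i_k}\Gamma^0 .$$

This is the multiple-scattering series of BZ with sites replaced by slabs. By (7), each $T_i$ has norm at most $Ce^{2h\tau}$ once the field is restored.

Each term is a walk among the stations. Every step costs at most $\Theta=e^{C\tau}$, and each station of backward displacement supplies a factor $e^{-2h\tau^2}$. A walk from $i$ to $i'$ with total backward displacement $\beta$ has total length $i'-i+2\beta$. There are at most $4^v$ walks of length $v$ from a given station. Summing over $\beta$ shows that the series converges. For stations containing chain points it gives

$$\|\Gamma_{i,i+j}\|\le2(4\Theta)^j,\qquad \|\Gamma_{i,i-j}\|\le2\big(4\Theta e^{-2h\tau^2}\big)^j\qquad(j\ge1).\tag{25}$$

If two such stations are adjacent, every correction to $\Gamma^0$ has $\beta\ge1$, so

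$$\|\Gamma_{i,i+1}-\Gamma^0_{i,i+1}\|\le e^{-h\tau^2}.\tag{26}$$

For large $q$, $Q$ and $L$, it follows that

$$|\Gamma(s_j,s_{j+1})|\ge\begin{cases}R/2&\text{across a selected block},\\ (3n)^{-d}/2&\text{for every other step.}\end{cases}\tag{27}$$

For the first line, use locality in the cube of radius $\tau^4/4$ about the entrance. This cube contains no other block, so the error is at most $Ce^{h\ell-c\tau^4}$. For the second line, use (26). By (24), as $L\to\infty$ the clean amplitude tends to $g^+$ on the two end steps, and to $g+O(e^{-2hn})$ on the others. The bound then follows from the definitions of $S_n$ and $S^+_{n'}$.

**The determinant.** Conditionally on the revealed blocks, apply (9) to all the remaining sites. Delete layer $0$ except for the holes, which are left clean. Give the selected spare blocks their assigned values. At each pin $s$, put the resonant potential

$$U_s=1/\Gamma(s,s).$$

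By (6), $|U_s|$ is bounded above and below. Every other unrevealed site is left clean.

Taking a Schur complement, the resulting determinant has modulus

$$|\det A|\ \prod_{\text{pins}}|U_s|\ |\det\mathcal M| .\tag{28}$$

The matrix $\mathcal M$ is indexed by the pins and holes, and

$$\mathcal M(s,s')=\chi_s^{\mathsf T}\,\Gamma\,\chi'_{s'}-\delta_{ss'}D_s .$$

For a pin, $\chi_s=\chi_s'=\delta_s$ and $D_s=1/U_s$, so the diagonal entry vanishes. For a hole, $D_o=\zeta$ and

$$\chi_o=\tfrac12\big(e^h\delta_{o^+}+e^{-h}\delta_{o^-}\big),\qquad \chi_o'=\tfrac12\big(e^h\delta_{o^-}+e^{-h}\delta_{o^+}\big).$$

We show that $\det\mathcal M$ is governed by the steps (27). Put $\omega=e^{\tau^{3/2}}$. For chain points $s,s'$ with level difference $j=\operatorname{lev}s'-\operatorname{lev}s$, define

$$\widehat\Gamma(s,s')=\omega^{1-j}\,\Gamma(s,s').$$

This leaves the steps (27) unchanged, and they are all at least $e^{-C\tau}$.

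Two points with level difference $j$ are between $|j|$ and $2|j|$ stations apart. By (25), the points of the same chain with $j\ne0,1$ contribute to a row sum of $|\widehat\Gamma|$ at most

$$\sum_{j\ge2}2(4\Theta)^{2j}\omega^{1-j}+\sum_{j\ge1}2\big(4\Theta e^{-2h\tau^2}\big)^j\omega^{1+j}\le e^{-\tau^{3/2}/2}.\tag{29}$$

For points in other chains, (25) and (5) give the two bounds

$$|\widehat\Gamma|\le C_q2^{-|j|},\qquad |\widehat\Gamma|\le C_q^{|j|+1}e^{-c\,d_\perp},$$

where $d_\perp$ is the transverse distance. A suitably weighted geometric mean of these is at most $C_q2^{-|j|/2}e^{-c_qd_\perp}$. Each chain has one point per level, within transverse distance $C_q$ of its hole. So we can fix $Q$, independently of $L$, such that the other chains also contribute at most $e^{-\tau^{3/2}/2}$. In particular, the full row sums of $|\widehat\Gamma|$ are bounded uniformly in $L$.

Now multiply each row of $\mathcal M$ of level $j$ by $\omega^{j+1}$, and each column of level $j$ by $\omega^{-j}$. A hole counts as level $0$ in its row and as level $m$ in its column. These factors have product $1$, so the determinant is unchanged.

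The terms arising from $D_o$, or from the $e^{-h}$ parts of $\chi_o$ and $\chi'_o$, acquire an additional factor $\omega^{-m}$. Their row sums tend to zero as $L\to\infty$. The remaining terms are entries of $\widehat\Gamma$, multiplied by at most two factors $e^h/2$, with the pin diagonal removed.

Thus in each row the entry (27) exceeds twice the sum of the moduli of all the others. These dominant entries lie in distinct columns. After permuting columns and dividing each row by its dominant entry, we have a matrix $1+Z$ with $\|Z\|_{\infty\to\infty}\le\frac12$. All its eigenvalues have modulus at least $\frac12$. Each stage has one step across a block and two other steps, and $Rn^{-2d}\ge cR^{1/2}$. Therefore

$$\log|\det\mathcal M|\ge|\mathcal H|\,J\big(\tfrac12\log R-C\big)-C_q|\mathcal H| .\tag{30}$$

We collect the costs in (9) and (28).

- Layer $0$ costs $O(L^{d-1})$, and the pins cost at most $C$ per stage.
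- Switching on one site of a spare block multiplies $\det A$ by $1-V_s\sigma$. By (6), this has modulus at least $c(1+|V_s|)$. The net cost, including the term in (9), is at most $C$ per site. Its average per stage is at most $C\tau^d\exp(-R^p)\le1$.
- Without the spare blocks, Lloyd's identity shows that $\langle\log|\det A|\rangle$ equals its clean value, which is $N\Phi_0(\zeta)+o(N)$.

Together with (30), these give

$$N\,u_L(\zeta-i\gamma)\ge N\Phi_0(\zeta)+|\mathcal H|\,J\big(\tfrac12\log R-C\big)-o(N).$$

Since $R\ge e^{q/2}$, the bracket is positive for large $q$. With $q$ and $Q$ fixed, $|\mathcal H|J$ is at least a positive constant times $N$. Hence

$$\liminf_Lu_L(\zeta-i\gamma)>\Phi_0(\zeta),\qquad \zeta=x+i(Y_0(x)+\eta).\tag{31}$$

To finish, apply (31) with width $\gamma_1$. A Cauchy variable of width $\gamma>\gamma_1$ is the sum of independent Cauchy variables of widths $\gamma_1$ and $\gamma-\gamma_1$. Applying (9) to the second summand gives

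$$u_{L,\gamma}(\zeta-i\gamma)\ge u_{L,\gamma_1}(\zeta-i\gamma_1),$$

where the second subscript indicates the width. So (31) holds with the same $\eta$ for every $\gamma\ge\gamma_1$. When $\gamma<Y_0(x)+\eta$, the point $\zeta-i\gamma$ lies in the upper half-plane, and (10) yields (4). This proves Theorem 2.

## 6 Conclusion

At weak Cauchy disorder, the rigid shift found by BZ on the ring gives the exact position of the curved outer edge in four or more dimensions. For the axial model this restriction on the dimension is sharp. In two and three dimensions, and inside the flat top in every $d\ge2$, rare amplifying regions place a positive density of eigenvalues beyond the shifted edge.

The density in the interior of the spectrum is not computed here, and the exact edge formula does not reach the real axis. Theorem 2 is proved only for an axial field and even $L$. Its lower bound on the displacement is not quantitative, so it remains open whether the orders $\gamma^2$ and $e^{-c/\gamma}$ in (3) are attained.
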